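# Neural Active Learning at the Minimax Rate for Every Label Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stream-based active learning with $K$ classes in the neural tangent kernel (NTK) model. Known guarantees involve the NTK norm $S$ of the target and the log-determinant $L_{\mathbf H}$ of the kernel matrix. Wang et al. bound regret and label complexity through the term $L_{\mathbf H}(L_{\mathbf H}+S^2)$, and Ban et al. state bounds with $S^2$ in its place. We give a polynomial-time algorithm whose complexity term is at most $\max\{L_{\mathbf H},S\sqrt{L_{\mathbf H}}\}$, with only logarithmic explicit dependence on $K$. This is, up to a constant, the square root of the first term. It improves the second when $L_{\mathbf H}<S^2$, and we show that without a restriction on $L_{\mathbf H}$ no learner attains the second. We then determine the minimax regret, up to logarithmic factors, jointly in the horizon, the label budget, the norm, the effective dimension and the noise exponent. One algorithm attains it without knowing the last three.

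## 1 Introduction

In stream-based active learning, a learner classifies $T$ instances one at a time and chooses which labels to request. It is judged by its regret against the Bayes classifier and by its number of requests. For wide networks and Tsybakov noise exponent $\alpha$, the available bounds on these quantities have the form

$$
\mathbf R(T)\le\widetilde O\big(X^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}}\big),\qquad
\mathbf N(T)\le\widetilde O\big(Y^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}\big). \tag{1.1}
$$

**Table 1.** Complexity terms in (1.1). Here Reg is the regret of an online regression oracle, and $\mathfrak E$ is an eluder dimension or disagreement coefficient.

| | $X$ | $Y$ |
|---|---|---|
| Wang et al. [2], $K=2$ | $L_{\mathbf H}(L_{\mathbf H}+S^2)$ | $L_{\mathbf H}(L_{\mathbf H}+S^2)$ |
| Sekhari et al. [3] | Reg | $\mathrm{Reg}\cdot\mathfrak E$ |
| Ban et al. [1], $K=2$, as stated (see Theorem 5.4) | $S^2$ | $S^2$ |
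| Theorem 5.1, every $K$ | $D\le\max\{L_{\mathbf H},S\sqrt{L_{\mathbf H}}\}$ | $D$ |

The earlier results leave two gaps. First, the label bounds of [2, 3] multiply two dimension-like quantities, and they can be linear in $T$ for a target of constant norm. Second, they do not identify the best regret under a prescribed label budget. Ban et al. [1] address the first gap by removing the dimension altogether, but we show that this is impossible. Our contributions close both gaps.

*Methodology.* For each accuracy level we keep a ladder of ridge regressors with doubling regularization, each trained on a random sample of the instances that reach it. An instance is answered by the first regressor whose variance at that instance is small. We make no attempt to certify that the bias is small too. A potential argument bounds the number of biased answers instead, which avoids the second dimension factor.

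*Theoretical analysis.*

1. We prove (1.1) with $X=Y=D$, where $D$ is a balanced effective dimension (Theorem 5.1).
2. We prove matching upper and lower bounds for every label budget $N$ (Theorems 5.2 and 5.3). If only the norm is bounded and $S^2\le N\le T$, the minimax regret is
$$
\widetilde\Theta\Big(T\,(S^2/T)^{\frac{\alpha+1}{\alpha+4}}+T\,(S^2/N)^{\min\{1,\frac{\alpha+1}4\}}\Big). \tag{1.2}
$$
3. We show that the stream-based bounds of [1] cannot hold in their stated generality (Theorem 5.4).

## 2 Related Work

Wang et al. [2] introduced the NTK analysis of selective sampling, building on the linear analysis of Dekel et al. [4]. Like their basic algorithm, ours uses frozen gradient features. Ban et al. [1] formulated the $K$-class problem with bounded losses that we adopt. Sekhari et al. [3] treat general function classes. With a tuned kernel regression oracle their binary regret bound is comparable to that of Theorem 5.1, but their label bound has the extra factor $\mathfrak E$. They also allow adversarial instances, which we do not consider. Gentile et al. [5] obtain (1.1) with $X=Y=d$ for binary $d$-dimensional linear models, by greedy design on a pool that is available in advance. Deb et al. [6] observe that NTK bandit bounds based on the effective dimension can be linear in $T$.

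Several of our tools are borrowed. Accuracy levels with separate samples come from Auer [7] and Valko et al. [8], and staged margin elimination appears in [5]. Label-independent variance tests for ridge regression appear in [9], and random label requests in [10]. The potential in Lemma B.3 is a form of the ridge regression identity of [11]. Our lower bound hides a few exceptional points among many, as in the star-set arguments of [12, 3]. The exponent $\frac{\alpha+1}{\alpha+4}$ in (1.2) is the passive exponent of Audibert and Tsybakov [13] for entropy of order $\epsilon^{-2}$. What is new here is the regularization ladder, its analysis, and the resulting trade-off between regret and labels.

## 3 Problem Definition

Let $T,K\ge2$. Pairs $(x_t,y_t)$ are drawn i.i.d., with $x_t$ a unit vector in $\mathbb R^d$ and $y_t\in[K]$. For a known loss $\ell$ with values in $[0,1]$, put
$$u_t=(\ell(k,y_t))_{k\in[K]},\qquad h(x)=\mathbb E[u_t\mid x_t=x].$$
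In round $t$ the learner sees $x_t$, predicts $\hat k_t$, and may then request $y_t$. With $\mathcal F_{t-1}$ the history, the population cumulative regret is
$$
\mathbf R(T)=\sum_{t=1}^T\mathbb E[r_t\mid\mathcal F_{t-1}],\qquad r_t=h(x_t)[\hat k_t]-\min_k h(x_t)[k].
$$
The number of requests is $\mathbf N(T)$. The gap $\Delta(x)$ is the difference between the two smallest entries of $h(x)$, and $T_\epsilon=|\{t:\Delta(x_t)\le\epsilon\}|$.

**Assumption 3.1 (Low noise).** For some $c\ge1$ and $\alpha\ge0$, we have $\mathbb P(\Delta(x)\le\epsilon)\le c\epsilon^\alpha$ for all $\epsilon>0$.

**Kernel.** Let $\Sigma^0=\Theta^0=\langle x,x'\rangle$ and
$$
\Sigma^l=\varkappa(\Sigma^{l-1}),\qquad \Theta^l=\Theta^{l-1}\varkappa'(\Sigma^{l-1})+\Sigma^l,\qquad
\varkappa(z)=\tfrac1\pi\big(\sqrt{1-z^2}+z(\pi-\arccos z)\big).
$$
For a fixed depth $L\ge1$, the kernel $\kappa=(\Theta^L+\Sigma^L)/(L+2)$ is the ReLU NTK of [1, 2], rescaled to have unit diagonal. Let $\mathbf H=(\kappa(x_s,x_t))_{s,t\le T}$ and $L_{\mathbf H}=\log\det(I+\mathbf H)\in[1,T]$.

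Let $\bar h(x)$ be the average of the entries of $h(x)$, and define
$$
S_T^2=\sum_{k=1}^K g_k^\top\mathbf H^{-1}g_k,\qquad g_k=\big(h(x_t)[k]-\bar h(x_t)\big)_{t\le T}.
$$
For singular $\mathbf H$, we read $g^\top\mathbf H^{-1}g$ as $\inf\{s\ge0:gg^\top\preceq s\mathbf H\}$. Subtracting $\bar h$ gives a sum no larger than subtracting any other common function. In particular, $S_T$ is at most the uncentered norm of [1], whose $TK\times TK$ kernel matrix we read as $\mathbf H\otimes I_K$.

**Definition 3.1.** Let $1\le S^2\le T$ and $D\ge1$. The stream is *$(S,D)$-bounded* if
$$S_T\le S\qquad\text{and}\qquad\log\det(I+S^2\mathbf H/D)\le D.$$

If $S_T\le S$, both of the following choices are valid:
$$
D=\max\{L_{\mathbf H},S\sqrt{L_{\mathbf H}}\},\qquad\qquad D=S\sqrt T. \tag{3.1}
$$
Indeed, $\log\det(I+a\mathbf H)$ is at most $\max\{1,a\}L_{\mathbf H}$ and at most $aT$.

For a confidence level $\delta\in(0,1)$, set $\beta=10\log(KT/\delta)$. Hidden constants may depend on $c,\alpha,L$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\beta$ whose exponents depend only on $\alpha$.

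## 4 Proposed Algorithms

**Features.** Let $\zeta=1/(4T^2)$. Take a feature map $\psi$, chosen independently of the data, whose Gram matrix $\mathbf G$ on the stream satisfies $\|\mathbf G-\mathbf H\|_2\le\zeta$. With $e_t$ the $t$-th basis vector of $\mathbb R^T$, set
$$\phi_t=(\psi(x_t),\sqrt\zeta\,e_t)/\sqrt{1+2\zeta}.$$
The algorithm needs only inner products, so $\psi$ can be the exact feature map of $\kappa$.

Alternatively, $\psi$ can be the rescaled gradient of a randomly initialized scalar ReLU network of width $m$. For each pair of unit inputs, its kernel is within $\eta$ of $\kappa$ with probability $1-\delta'$ once $m\ge C_L\eta^{-4}\log(2/\delta')$ ([14, Theorem 3.1], in the normalization of [15, Lemma B.1]). Width $O(T^{12}\log(T/\delta))$ therefore suffices, at an additional failure probability $\delta$. No lower bound on the eigenvalues of $\mathbf H$ is needed.

**Cells.** Put $J=\lceil\log_2T\rceil$ and
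$$\epsilon_j=2^{-j},\qquad v_j=\epsilon_j^2/\beta,\qquad\lambda_i=2^i/T^2.$$
Level $j\in[J]$ has cells $(j,0),\dots,(j,I_j)$, where $I_j$ is the least index with $\lambda_{I_j}\ge1/v_j$. Both $J$ and $I_j+1$ are at most $\beta$. Each cell keeps a visit counter and a set $Q$ of stored rounds, initially zero and empty. In round $t$, cell $(j,i)$ has
$$
V=\lambda_iI+\sum_{s\in Q}\phi_s\phi_s^\top,\qquad
\sigma_t^2=\phi_t^\top V^{-1}\phi_t,\qquad
f_t=\sum_{s\in Q}(\phi_t^\top V^{-1}\phi_s)\,u_s\in\mathbb R^K.
$$

**Algorithm 1 (Ladder).** The input is a list of quotas $B_1,\dots,B_J>0$. In round $t$:

1. Receive $x_t$ and set $A=[K]$.
2. For $j=1,\dots,J$, as long as $|A|>1$:
   - Visit cells $(j,0),(j,1),\dots$ in order, incrementing their counters, until one has $\sigma_t^2\le v_j$. That cell *answers*, and the preceding ones *pass*.
   - With its vector $f_t$, replace $A$ by $\{k\in A:f_t[k]\le\min_{k'\in A}f_t[k']+4\epsilon_j\}$.
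3. Predict the smallest element of $A$.
4. Draw $j_t\in[J]$ and $U_t\in[0,1]$ uniformly and independently. Each visited cell of level $j_t$ whose counter $n$ satisfies $U_t\le B_{j_t}/n$ stores round $t$. Request $y_t$ if some cell stores it.

The last cell of a level never passes, because $\|\phi_t\|\le1$. A round requires at most $\beta^2$ linear solves, which are shared by all classes. We use two choices of quotas.

**Ladder-S** receives a norm bound $S$, as does the stream-based algorithm of [1]. On seeing $x_t$, it computes the least $\hat D\in\{1,2,4,\dots\}$ with $\log\det(I+S^2\mathbf H_t/\hat D)\le\hat D$, where $\mathbf H_t$ is the kernel matrix of $x_1,\dots,x_t$. It uses $B_j=72\beta^3\hat D/\epsilon_j^2$ and resets all cells whenever $\hat D$ changes.

**Ladder-N** receives a budget $N\ge1$. It uses $B_j=N/(4\beta^2)$ at every level and stops storing rounds when the budget is exhausted.

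## 5 Regret Analysis

We start with the counterpart of the three stream-based theorems of [1].

**Theorem 5.1 (Known norm).** Let $1\le S^2\le T$. With probability at least $1-\delta$, Ladder-S satisfies the following for every $D\le T$ such that the stream is $(S,D)$-bounded. For all $\epsilon\in(0,1]$,
$$
\mathbf R(T)\le O\big(\epsilon T_\epsilon+\beta^3D/\epsilon\big),\qquad
\mathbf N(T)\le O\big(\beta^3T_\epsilon+\beta^5D/\epsilon^2\big).
$$
Under Assumption 3.1,
$$
\mathbf R(T)\le\widetilde O\big(D^{\frac{\alpha+1}{\alpha+2}}T^{\frac1{\alpha+2}}\big),\qquad
\mathbf N(T)\le\widetilde O\big(D^{\frac{\alpha}{\alpha+2}}T^{\frac2{\alpha+2}}\big).
$$
If $\Delta(x)\ge\epsilon$ almost surely, then $\mathbf R(T)\le\widetilde O(D/\epsilon)$ and $\mathbf N(T)\le\widetilde O(D/\epsilon^2)$.

By (3.1) we may take $D\le\sqrt{L_{\mathbf H}(L_{\mathbf H}+S^2)}$, the square root of the complexity term of [2]. Their quantities are computed on $2T$ padded inputs and dominate ours up to constants.

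When $L_{\mathbf H}\le S^2$, the theorem gives the bounds of [1, Theorems 5.1–5.3] with $KS^2$ replaced by $S\sqrt{L_{\mathbf H}}$, up to logarithms. We can also always take $D=S\sqrt T$, so a target of constant norm has sublinear regret even if $L_{\mathbf H}=\Omega(T)$.

We turn to an arbitrary budget $N$. Define $\rho=\min\{1,\max\{\rho_1,\rho_2\}\}$, where
$$
\rho_1=\min\Big\{(D/T)^{\frac{\alpha+1}{\alpha+2}},\ (S^2/T)^{\frac{\alpha+1}{\alpha+4}}\Big\},\qquad
\rho_2=\begin{cases}
(D/N)^{\frac{\alpha+1}2},&D^2\le S^2N,\\
(S^2/N)^{\frac{\alpha+1}4},&D^2>S^2N,\ \alpha\le3,\\
(S^2/N)\,\epsilon_*^{\alpha-3},&D^2>S^2N,\ \alpha>3,
\end{cases}
$$
and, in the last case,
$$\epsilon_*=\min\Big\{1,\ \max\big\{(D/N)^{1/2},\ (D^2/(S^2T))^{1/\alpha}\big\}\Big\}.$$
The term $\rho_1$ is the cost of a finite stream, and $\rho_2$ is the cost of a finite budget.

**Theorem 5.2 (Any budget).** Suppose Assumption 3.1 holds, and fix $S,D$ as in Definition 3.1. Ladder-N requests at most $N$ labels. With probability at least $1-\delta$, if the stream is $(S,D)$-bounded, then
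$$\mathbf R(T)\le\widetilde O(T\rho).$$

Ladder-N uses none of $S,D,c,\alpha$. To state its optimality, let $\mathcal P$ be the class of distributions, in any input dimension, that satisfy Assumption 3.1 for the 0–1 loss and generate an $(S,D)$-bounded stream with probability at least $1-1/T$. Put $a_L=2^{-L-1}/(L+2)$.

**Theorem 5.3 (Lower bound).** Let $K\ge2$, $2/a_L\le S^2\le T$, $D\ge4\log(1+T^2)$ and $N\ge1$. Every learner that requests at most $N$ labels in expectation on each member of $\mathcal P$ satisfies
$$\sup_{\mathcal P}\ \mathbb E\,\mathbf R(T)\ge\Omega\big(T\rho/\log^{\alpha+3}T\big).$$

Together with Theorem 5.2 at $\delta=1/T$, this shows that **the minimax regret is $\widetilde\Theta(T\rho)$**. Taking $D=S\sqrt T$ leaves only the norm constraint and gives (1.2). In that case the exponent of $N$ stops improving at $\alpha=3$.

Both low-noise bounds of Theorem 5.1 are also optimal, up to logarithms, whenever the first term of $\rho_1$ is the smaller one. With $\bar\epsilon=(D/T)^{1/(\alpha+2)}$, this condition reads $D\bar\epsilon^2\le S^2$. The regret bound is then $T\rho_1=T\bar\epsilon^{\alpha+1}$. Dividing the label bound $D/\bar\epsilon^2$ by $u\ge1$ forces $\rho\ge\min\{1,u^{1/4}\bar\epsilon\}^{\alpha+1}$.

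Finally, we examine the bounds of [1] under their own hypotheses, which include $\mathbf H\succeq\lambda_0I$ and place no restriction on the input dimension.

**Theorem 5.4 (Limits of norm-only bounds).** Let $K=2$ and $4/a_L\le S^2\le T$. Consider distributions whose uncentered norm is at most $S$ and for which $\mathbf H\succeq(a_L/2)I$ with probability at least $1-1/T$. The learner may know $S$.

(i) For every $\alpha\ge0$ and every learner, even one that requests all labels, some such distribution satisfies Assumption 3.1 and has
$$\mathbb E\,\mathbf R(T)\ge\Omega\big((S^2)^{\frac{\alpha+1}{\alpha+4}}T^{\frac3{\alpha+4}}\big).$$

(ii) For every $\epsilon\in(0,1/2]$ and every learner with at most $N\le T$ expected requests, some such distribution has $\Delta\ge\epsilon$ and
$$\mathbb E\,\mathbf R(T)\ge\Omega\big(\min\{\epsilon T,\ S^2T/(N\epsilon^3)\}\big).$$

Take $S$ constant and $\delta=1/T$, and read the norm parameter in [1] as an upper bound supplied to the learner. Since $\frac3{\alpha+4}>\frac1{\alpha+2}$, part (i) contradicts [1, Theorems 5.1 and 5.2]. Part (ii) contradicts [1, Theorem 5.3].

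One step responsible for the discrepancy is in Appendix D.1 of [1], where the norm $S'$ of the observed losses is replaced by the norm $S$ of their means. Conditionally on the stream,
$$\mathbb E\,S'^2=S^2+\sum_{t,k}(\mathbf H^{-1})_{tt}\operatorname{Var}(u_t[k]\mid x_t).$$
Since $(\mathbf H^{-1})_{tt}\ge1$, the last sum is $\Omega(T)$ under constant noise.

## 6 Conclusion

We determined the trade-off between regret and labels for stream-based active learning in the NTK model, up to logarithmic factors. It is attained by an algorithm that needs only the horizon, the confidence level and the budget. The algorithm performs ridge regression on frozen features, and the lower bounds let the input dimension grow. Whether one gradient step per round can attain the same rates remains open.

## References

[1] Y. Ban, I. Agarwal, Z. Wu, Y. Zhu, K. Weldemariam, H. Tong, J. He. Neural active learning beyond bandits. ICLR, 2024.

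[2] Z. Wang, P. Awasthi, C. Dann, A. Sekhari, C. Gentile. Neural active learning with performance guarantees. NeurIPS, 2021.

[3] A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.

[4] O. Dekel, C. Gentile, K. Sridharan. Selective sampling and active learning from single and multiple teachers. JMLR, 2012.

[5] C. Gentile, Z. Wang, T. Zhang. Fast rates in pool-based batch active learning. JMLR, 2024.

[6] R. Deb, Y. Ban, S. Zuo, J. He, A. Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145.

[7] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[8] M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[9] N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.

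[10] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.

[11] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. ALT, 2010.

[12] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

[13] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. Ann. Statist., 2007.

[14] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[15] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## Appendix A: A Variational Formula for $\rho$

Write $n\wedge N=\min\{n,N\}$ and
$$
F_N(\epsilon,n)=\min\Big\{n,\ \frac{S^2}{\epsilon^4}\max\{1,n/N\}\Big\}
=n\min\Big\{1,\frac{S^2}{\epsilon^4(n\wedge N)}\Big\}.
$$
This is nondecreasing in $n$, and $F_N(\epsilon,an)\le aF_N(\epsilon,n)$ for $a\ge1$. For $D,N>0$, call $(\epsilon,n)$ *feasible for $(D,N)$* if
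$$
0<\epsilon\le1,\qquad0<n\le T\epsilon^\alpha,\qquad\min\{\epsilon^2(n\wedge N),\ S\sqrt n\}\le D.
$$
Its *value* is $\epsilon F_N(\epsilon,n)$. Let $\mathcal R(D,N)$ be the supremum of the values of feasible pairs.

**Lemma A.1.** We have $\mathcal R(D,N)=T\rho$. Moreover, $\mathcal R(aD,N/a)\le a^{\alpha+3}\mathcal R(D,N)$ for $a\ge1$, and $\mathcal R$ is nondecreasing in $D$ and nonincreasing in $N$.

*Proof.* Let a feasible pair have value $w$. Clearly $w\le T$.

Suppose $n\le N$. Then $F_N(\epsilon,n)=\min\{n,S^2/\epsilon^4\}\le\min\{n,S\sqrt n/\epsilon^2\}\le D/\epsilon^2$. Therefore
$$w\le\min\{T\epsilon^{\alpha+1},\ D/\epsilon,\ S^2/\epsilon^3\}\le T\rho_1.$$

Suppose $n>N$, so that $w=\epsilon n\min\{1,S^2/(N\epsilon^4)\}$. We check that $w\le T\rho_2$ in each case of the definition of $\rho_2$.

- In the first case $S\sqrt n>D$, so feasibility gives $\epsilon^2\le D/N$. Now use $w\le T\epsilon^{\alpha+1}$.
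- In the second case, $\min\{\epsilon^{\alpha+1},S^2\epsilon^{\alpha-3}/N\}$ is maximized at $\epsilon^4=S^2/N$.
- In the third case, the claim is immediate for $\epsilon\le\epsilon_*$. If $\epsilon>\epsilon_*$, then $\epsilon_*<1$ and $\epsilon^2N>D$. Hence $n\le D^2/S^2\le T\epsilon_*^\alpha$, and $w\le nS^2/(N\epsilon^3)\le T\rho_2$.

For the reverse inequality take $n=T\epsilon^\alpha$. The choice $\epsilon=\min\{(D/T)^{1/(\alpha+2)},(S^2/T)^{1/(\alpha+4)}\}$ is feasible and has value $T\rho_1$. The choice $\epsilon=\min\{1,(D/N)^{1/2},(S^2/N)^{1/4}\}$ is feasible and has value $T\epsilon^{\alpha+1}$, which equals $T\min\{1,\rho_2\}$ in the first two cases. In the third case, $\epsilon=\epsilon_*$ is feasible. Either $\epsilon_*=1$ or $N\epsilon_*^4\ge D^2/N>S^2$, so its value is at least $T\min\{1,\rho_2\}$.

Finally, let $(\epsilon,n)$ be feasible for $(aD,N/a)$. Then $(\epsilon/a,\ n/a^{\alpha+2})$ is feasible for $(D,N)$, and its value is at least $a^{-\alpha-3}$ times the original one. Monotonicity follows from the definitions. ∎

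## Appendix B: Proof of Theorems 5.1 and 5.2

We use a standard concentration bound. Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$, and let $z>0$. Each of the inequalities
$$
\sum_tm_t\le2\sum_tX_t+2z,\qquad\qquad\sum_tX_t\le2\sum_tm_t+z \tag{B.1}
$$
holds with probability at least $1-e^{-z}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{-X_t}\le e^{-(1-1/e)m_t}$ and $\mathbb Ee^{X_t}\le e^{(e-1)m_t}$.

Until Section B.3, we condition on the instances and on $\psi$. We consider one run of Algorithm 1, without resets or a budget cap, on an $(S,D)$-bounded stream of at most $T$ instances.

**Lemma B.1 (Features).** We have $\|\phi_t\|\le1$, and:

1. There are vectors $w_k$ with $\langle w_k,\phi_t\rangle=g_k[t]$ for all $t$ and $\sum_k\|w_k\|^2\le2S^2$.
2. There is an orthogonal projection $P$ of rank at most $2D$ with $\sum_t\|(I-P)\phi_t\|^2\le2D^2/S^2$.

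*Proof.* The Gram matrix $\widetilde{\mathbf H}=(\mathbf G+\zeta I)/(1+2\zeta)$ of the $\phi_t$ has diagonal entries at most one, and
$$\mathbf H/2\preceq\widetilde{\mathbf H}\preceq\mathbf H+2\zeta I.$$
The minimum-norm interpolant of $g_k$ has squared norm $g_k^\top\widetilde{\mathbf H}^{-1}g_k\le2g_k^\top\mathbf H^{-1}g_k$. This proves part 1.

By Definition 3.1, the number $r$ of eigenvalues of $\mathbf H$ above $D/S^2$ is at most $D/\log2$. Since $\log(1+z)\ge z\log2$ on $[0,1]$, the remaining eigenvalues sum to at most $D^2/(S^2\log2)$. Let $P$ project on the top $r$ eigenvectors of $\sum_t\phi_t\phi_t^\top$. By Weyl's inequality, the residual sum is at most $D^2/(S^2\log2)+2\zeta T\le2D^2/S^2$. ∎

### B.1 Main Lemmas

For a visited cell, put $b_t[k]=\lambda_i\phi_t^\top V^{-1}w_k$. Call an answer at level $j$ *biased* if $\|b_t\|_2>\epsilon_j$.

**Lemma B.2 (Noise).** With probability at least $1-e^{-\beta}$, every answer at any level $j$ that is not biased satisfies $\|f_t-h(x_t)-c_t\mathbf 1\|_\infty\le2\epsilon_j$ for some scalar $c_t$.

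*Proof.* Write $a_s=\phi_t^\top V^{-1}\phi_s$. Since $\sum_{s\in Q}a_s\langle w_k,\phi_s\rangle=g_k[t]-b_t[k]$, we have
$$
f_t=h(x_t)+c_t\mathbf 1-b_t+\sum_{s\in Q}a_s\big(u_s-h(x_s)\big),\qquad c_t=\sum_{s\in Q}a_s\bar h(x_s)-\bar h(x_t).
$$
For an answering cell, $\sum_sa_s^2\le\sigma_t^2\le v_j$.

Condition further on all pairs $(j_s,U_s)$ and on the labels of the rounds with $j_s<j$. By induction on the level, this determines which rounds reach level $j$. Passing and storing within level $j$ use no labels, so all its sets $Q$ and coefficients $a_s$ are determined too. The labels stored at level $j$ have $j_s=j$, so they remain independent with their original laws.

By Hoeffding's inequality, a coordinate of the noise sum exceeds $\epsilon_j$ in absolute value with probability at most $2e^{-2\beta}$. A union bound over $t,j,k$ finishes the proof. ∎

For the next three lemmas fix a level, and write $\epsilon,v,B$ for its parameters. Let $n_i$ be the final counter of its cell $i$, and put
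$$\omega_i=\max\{1,n_i/B\},\qquad\mu_i=\lambda_i\omega_i.$$
Given the past, the $n$-th visit to a cell is stored with probability $\min\{1,B/n\}/J\ge1/(\beta\omega_i)$. Consider any type of visit that is determined before $(j_t,U_t)$ is drawn. By (B.1), with probability at least $1-e^{-\beta}$,
$$
\#\{\text{visits of that type}\}\le2\beta\omega_i\big(\#\{\text{stored visits of that type}\}+\beta\big). \tag{B.2}
$$
Call a visit to cell $i$ *light* if $\|(I-P)\phi_t\|^2\le\lambda_iv/4$. We assume that (B.2) holds in every cell for two types: biased answers and light passes. Both types are admissible, because $w_k$ and $P$ depend only on what we conditioned on.

**Lemma B.3 (Bias).** Cell $i$ gives at most $12\beta\mu_iS^2/\epsilon^2$ biased answers.

*Proof.* The nonnegative potential $\Psi=\lambda_i^2\sum_kw_k^\top V^{-1}w_k$ starts at no more than $2\lambda_iS^2$. By the Sherman–Morrison formula, storing round $t$ decreases it by $\|b_t\|_2^2/(1+\sigma_t^2)$. For a biased answer this exceeds $\epsilon^2/2$. Hence at most $4\lambda_iS^2/\epsilon^2$ biased answers are stored.

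By Cauchy–Schwarz, every answer has $\|b_t\|_2^2\le\sigma_t^2\Psi\le2\lambda_iS^2\epsilon^2/\beta$. So either no answer is biased, or $\beta<2\lambda_iS^2$. In the second case, substitute both estimates into (B.2). ∎

**Lemma B.4 (Passing).** If cell $i+1$ exists, then
$$n_{i+1}\le\frac{8D^2}{S^2\lambda_iv}+\frac{18\beta^2D}{v}\,\omega_i.$$

*Proof.* By Lemma B.1, the first term bounds the number of visits that are not light.

Let $Z$ be the set of stored light passes. Split their Gram matrix as $G_1+G_2$ according to $P$ and $I-P$. Then $G_1$ has rank at most $2D$ and trace at most $T$, and $\operatorname{tr}G_2\le|Z|\lambda_iv/4$. Each round in $Z$ has $\sigma_t^2>v$, and removing the rounds outside $Z$ from $Q$ can only increase $\sigma_t^2$. The matrix determinant lemma and concavity of $\log\det$ give
$$
\frac{|Z|v}2\le|Z|\log(1+v)\le\log\det\Big(I+\frac{G_1+G_2}{\lambda_i}\Big)\le2D\log(1+T^3)+\frac{|Z|v}4.
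$$
Thus $|Z|\le8\beta D/v$. By (B.2), there are at most $18\beta^2D\omega_i/v$ light passes. ∎

The next lemma is the key step. The regularization doubles along the ladder, but with a sufficient quota the number of visitors falls fast enough to keep $\mu_i$ under control.

**Lemma B.5 (Ladder).** The number $E$ of biased answers at the level satisfies
$$E\le48\beta^2\,\frac{S^2}{\epsilon^4}\max\{1,n_0/B\}. \tag{B.3}$$
If $B\ge72\beta^3D/\epsilon^2$, then also
$$E\le O(\beta^3)\cdot\min\Big\{\frac D{\epsilon^2},\ \frac{\max\{S^2,D^2/B\}}{\epsilon^4}\Big\}. \tag{B.4}$$

*Proof.* We have $\sum_i\lambda_i\le4/v$ and $\omega_i\le\omega_0$. Summing Lemma B.3 over the cells proves (B.3).

Now assume the condition on $B$, and set $\theta=\max\{1,32D^2/(vB)\}$. Then $\theta\le D$. Lemma B.4 gives $n_{i+1}/B\le8D^2/(S^2\lambda_ivB)+\omega_i/4$, so
$$\mu_{i+1}S^2\le\max\big\{\lambda_{i+1}S^2,\ \tfrac12\theta+\tfrac12\mu_iS^2\big\}.$$
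Since $\mu_0S^2\le T^{-2}\cdot T\cdot S^2\le1$, induction yields
$$\mu_iS^2\le\max\{\lambda_iS^2,\theta\}\qquad\text{for all }i. \tag{B.5}$$
Summing Lemma B.3 now gives $E\le12\beta\epsilon^{-2}(4S^2/v+\beta\theta)$. This proves the second bound in (B.4).

For the first bound, let $i^*$ be the least integer $i\ge0$ with $\lambda_iS^2\ge D$. Since $\lambda_0S^2<D$, we have $\lambda_{i^*}S^2<2D$. By (B.5) and Lemma B.3, the cells with $i\le i^*$ give at most $24\beta^2D/\epsilon^2$ biased answers in total. If there are later cells, then (B.5) gives $\omega_{i^*}=1$. By Lemma B.4, at most $n_{i^*+1}\le19\beta^3D/\epsilon^2$ rounds reach them. ∎

We now combine the levels. Let $W_j$ be the number of rounds that reach level $j$. Let $M_j$ be the number of rounds whose first biased answer occurs at level $j$, and put $\tau_j=T_{16\epsilon_j}$. Lemma B.5 bounds $M_j$, with $n_0=W_j$.

**Lemma B.6 (Elimination).** On the event of Lemma B.2,
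$$
M_j\le\tau_j,\qquad W_j\le\tau_j+\sum_{j'<j}M_{j'},\qquad\sum_tr_t\le8+16\sum_j\epsilon_jM_j.
$$

*Proof.* Suppose none of the first $j$ answers in a round is biased. Each answer estimates all differences between entries of $h(x_t)$ to within its elimination threshold. Hence every optimal class survives, and each survivor of level $j$ has excess loss at most $8\epsilon_j$. This is trivially true for $j=0$ too.

A round that reaches level $j$ without a biased answer therefore has at least two surviving classes, all with excess loss at most $16\epsilon_j$. Thus $\Delta(x_t)\le16\epsilon_j$ and $r_t\le16\epsilon_j$. A round with no biased answer at all either ends with only an optimal class or has $r_t\le8\epsilon_J\le8/T$. The three claims follow. ∎

### B.2 Label Complexity

**Lemma B.7.** With probability at least $1-\beta^2e^{-\beta}$, the run requests at most $2\beta^2\max_j\min\{W_j,B_j\}+\beta^3$ labels.

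*Proof.* In a cell of level $j$, the conditional storing probabilities sum to at most
$$\frac1J\sum_{n\le W_j}\min\{1,B_j/n\}\le\frac\beta J\min\{W_j,B_j\}.$$
Apply (B.1) with $z=\beta$, and sum over the at most $J\beta$ cells. ∎

### B.3 Proofs of the Theorems

We also require the following consequences of (B.1), now without conditioning on the instances:
$$
\mathbf R(T)\le2\sum_tr_t+2\beta,\qquad\qquad T_\epsilon\le2cT\epsilon^\alpha+\beta\quad(\epsilon=2^{-j},\ -3\le j\le J). \tag{B.6}
$$
The second is needed only under Assumption 3.1. Over at most $\beta$ runs, all the events used fail with total probability at most $5\beta^3e^{-\beta}\le\delta$.

*Proof of Theorem 5.1.* The reset times depend only on the instances. By (3.1), $\hat D\le2T$, so there are at most $\beta$ runs. Neither the norm nor the log-determinant increases on passing to a substream. Hence, if $S_T\le S$, the run with parameter $\hat D$ is $(S,\hat D)$-bounded. For any valid $D$, the parameters of the runs are at most $2D$ and sum to at most $4D$.

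Fix a run and $\epsilon\in(0,1]$, and let $T'_\epsilon$ be the run's contribution to $T_\epsilon$. If $16\epsilon_j\le\epsilon$, then $M_j\le\tau_j\le T'_\epsilon$. At the other levels, use $M_j=O(\beta^3\hat D/\epsilon_j^2)$ from (B.4). Geometric summation gives
$$
\sum_j\epsilon_jM_j=O(\epsilon T'_\epsilon+\beta^3\hat D/\epsilon),\qquad
\sum_jM_j=O(\beta T'_\epsilon+\beta^3\hat D/\epsilon^2).
$$
The second bound also holds for $\min\{W_j,B_j\}$. To see this, use Lemma B.6 when $16\epsilon_j\le\epsilon$, and the definition of $B_j$ otherwise.

Apply Lemmas B.6 and B.7, sum over the runs, and use (B.6). This proves the first pair of bounds. For the low-noise bounds, take $\epsilon$ to be $(D/T)^{1/(\alpha+2)}$ rounded up to a power of two. For the hard-margin bounds, use $T_{\epsilon/2}=0$. ∎

*Proof of Theorem 5.2.* The feasible pair $\epsilon=N^{-1/2}$, $n=T\epsilon^\alpha$ shows that $\rho\ge N^{-(\alpha+1)/2}$. So for $N<2\beta^3$ the claim follows from $\mathbf R(T)\le T$. For $N\ge2\beta^3$, Lemma B.7 shows that the uncapped run requests at most $N/2+\beta^3\le N$ labels. It therefore coincides with Ladder-N.

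Choose $j$ to maximize $\epsilon_jM_j$, and write $\epsilon=\epsilon_j$. By Lemma B.6 and (B.6), $\mathbf R(T)=O(\beta(1+\epsilon M_j))$. Since $T\rho\ge T\rho_1\ge1$, it suffices to show that $\epsilon M_j\le\widetilde O(T\rho)$.

By the choice of $j$, we have $M_{j'}\le2^{j'-j}M_j$ for $j'<j$. Hence
$$W_j\le\tau_j+M_j\le2\tau_j=O(T\epsilon^\alpha+\beta).$$
If $T\epsilon^\alpha\le1$, then $M_j=O(\beta)$ and we are done. Otherwise put $N'=N/(288\beta^5)=B_j/(72\beta^3)$. From (B.3) and $M_j\le W_j$,
$$M_j\le O(\beta^3)\,F_{N'}(\epsilon,T\epsilon^\alpha).$$

If $\epsilon^2N'\le D$, the pair $(\epsilon,T\epsilon^\alpha)$ is feasible for $(D,N')$. If $\epsilon^2N'>D$, then (B.4) applies and gives
$$M_j\le O(\beta^3)\,F_{N'}(\epsilon,\nu),\qquad\nu=\max\{D/\epsilon^2,\ D^2/S^2\},$$
and the pair $(\epsilon,\min\{T\epsilon^\alpha,\nu\})$ is feasible for $(D,N')$. In both cases $\epsilon M_j\le O(\beta^3)\mathcal R(D,N')$, which is $\widetilde O(T\rho)$ by Lemma A.1. ∎

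## Appendix C: Analysis of the Lower Bounds

The Taylor series $\varkappa(z)=1/\pi+z/2+\cdots$ has nonnegative coefficients. So $\Sigma^L$ is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, constant term at least $1/\pi$, and linear coefficient at least $2^{-L}$. The kernel $\Theta^L$ is positive semidefinite. It follows that $\kappa(x,x')-a_L(1+\langle x,x'\rangle)$ is positive semidefinite, and the RKHS norm of an affine function satisfies
$$\|\gamma+\langle w,\cdot\rangle\|_\kappa^2\le(\gamma^2+\|w\|^2)/a_L. \tag{C.1}$$

**Lemma C.1 (Hard family).** Let $S^2\ge2/a_L$, $\epsilon,p\in(0,1]$, $n=pT$ and $N>0$. There is a finite family of distributions on orthonormal points $e_0,\dots,e_M$, with $M\le8\epsilon^2(n\wedge N)+1$, that has the following properties under the 0–1 loss.

1. The point $e_0$ has mass $1-p$ and gap $1$. All other points have gap $\epsilon/2$.
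2. $S_T\le S$ always. For $K=2$, the same holds for the uncentered norm.
3. A learner with at most $N$ expected requests on each member has $\mathbb E\,\mathbf R(T)\ge\frac{a_L}{128}\,\epsilon F_N(\epsilon,n)$ on some member.

*Proof.* Put $\gamma=\epsilon/2$ and
$$
z=4\epsilon^2(n\wedge N),\qquad q=\min\{\lceil z\rceil,\lfloor a_LS^2/\epsilon^2\rfloor\},\qquad s=\lceil z/q\rceil,\qquad M=qs.
$$
Then $z\le M\le2z+1$. Give each of $e_1,\dots,e_M$ mass $p/M$, and divide these points into $q$ blocks of size $s$. A member of the family marks at most one point in each block. Define
$$
\eta(x)=\gamma+\Big\langle(1-\gamma)e_0-2\gamma\sum_{a\text{ marked}}e_a,\ x\Big\rangle.
$$
Classes 1 and 2 have conditional probabilities $p_1=(1+\eta)/2$ and $p_2=(1-\eta)/2$, and the other classes never occur. The function $\eta$ equals $1$ at $e_0$, $-\gamma$ at marked points, and $\gamma$ at the rest. This proves property 1.

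By (C.1),
$$\|p_1\|_\kappa^2+\|p_2\|_\kappa^2=\tfrac12\big(\|1\|_\kappa^2+\|\eta\|_\kappa^2\big)\le\frac{2+q\epsilon^2}{2a_L}\le S^2.$$
Property 2 follows because $h-\mathbf 1=(-p_1,-p_2,0,\dots,0)$, and $h=(p_2,p_1)$ when $K=2$.

For property 3, draw a member at random. Independently in each block, mark nothing with probability $1/2$, and otherwise mark a uniformly chosen point. Let $N_a$ count the requests at $e_a$. Under this prior, $\sum_{a\ge1}\mathbb EN_a\le n\wedge N$.

Let $P_a^0$ be the law of the learner's observations and internal randomness given that the block of $a$ has no mark. Let $P_a^1$ be their law given that $a$ is marked. The two label laws at $e_a$ have KL divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le\epsilon^2$. The chain rule, together with convexity over the other blocks, gives
$$
\mathrm{KL}(P_a^0\,\|\,P_a^1)\le\epsilon^2\,\mathbb E[N_a\mid\text{the block of $a$ has no mark}]\le2\epsilon^2\,\mathbb EN_a.
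$$
By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_{a=1}^M\mathrm{TV}(P_a^0,P_a^1)\le\sqrt{\epsilon^2(n\wedge N)/M}\le\frac12.$$

Let $A_{t,a}$ be the event that the learner would predict a class other than 1 if $x_t=e_a$. It is determined before $x_t$ is drawn. The expected regret of round $t$ under the prior is at least
$$
\frac{p\gamma}M\sum_a\Big(\frac12P_a^0(A_{t,a})+\frac1{2s}P_a^1(A_{t,a}^c)\Big)
\ge\frac{p\gamma}{2sM}\sum_a\big(1-\mathrm{TV}(P_a^0,P_a^1)\big)\ge\frac{p\epsilon}{8s}.
$$
The total is at least $\epsilon n/(8s)$. If $q=\lceil z\rceil$, then $s=1$. Otherwise $q<z$ and $s\le2z/q\le16\epsilon^4(n\wedge N)/(a_LS^2)$. Property 3 follows. ∎

*Proof of Theorem 5.3.* Let $\Lambda=\log(1+T^2)$ and $D'=D/(16\Lambda)\ge1/4$. Take any pair $(\epsilon,n')$ that is feasible for $(D',N)$, and apply Lemma C.1 with $n=2^{-\alpha}n'$. Then $p\le(\epsilon/2)^\alpha$, so Assumption 3.1 holds with $c=1$. We check the log-determinant condition in two cases. In both, every eigenvalue of $S^2\mathbf H/D$ is at most $T^2$.

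If $\epsilon^2(n\wedge N)\le D'$, then $\mathbf H$ has rank at most $8D'+2$. Hence
$$\log\det(I+S^2\mathbf H/D)\le(8D'+2)\Lambda\le D.$$

Otherwise $n>D'\ge1/4$, and feasibility gives $n\le D'^2/S^2$. Let $W$ count the rounds with $x_t\ne e_0$. By (B.1), with probability at least $1-1/T$,
$$W\le2n+\log T\le128\Lambda^2n\le D^2/(2S^2).$$
The rounds at $e_0$ form a block of $\mathbf H$ of rank at most one. Fischer's determinant inequality, with the trace bound on the other block, gives
$$\log\det(I+S^2\mathbf H/D)\le\Lambda+WS^2/D\le D.$$

The family therefore lies in $\mathcal P$, and it forces regret $\Omega(\epsilon F_N(\epsilon,n'))$. The supremum over feasible pairs is $\Omega(\mathcal R(D',N))$. By Lemma A.1, $\mathcal R(D',N)\ge T\rho/(16\Lambda)^{\alpha+3}$. ∎

*Proof of Theorem 5.4.* Apply Lemma C.1 with $S^2/2$ in place of $S^2$. Replace each instance $e_a$ by $(e_a,e'_\xi)/\sqrt2$, where $e'_\xi$ is an independent, uniformly chosen basis vector of $\mathbb R^{T^3}$. A learner could generate these vectors itself, so the regret lower bound is unchanged.

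The function $\eta$ remains affine, with its linear part multiplied by $\sqrt2$. Thus the uncentered norm is at most $S$. With probability at least $1-1/T$, the added vectors are all distinct. The Euclidean Gram matrix of the instances then dominates $I/2$, so $\mathbf H\succeq(a_L/2)I$.

For (i), take $\epsilon=(S^2/T)^{1/(\alpha+4)}$, $p=(\epsilon/2)^\alpha$ and $N=T$. For (ii), take $p=1$ and use $2\epsilon$ in place of $\epsilon$. ∎
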